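# Virtual Work for RMP*flow*: A Short Proof of Closure for Structured Geometric Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—RMPflow combines the motion policies of many subtasks into one policy for a robot. Its analysis rests on a closure theorem of Cheng et al.: pulling back structured geometric dynamical systems (GDSs), whose metrics may depend on velocity, yields another structured GDS. In this paper, we prove that theorem in full from one scalar identity for virtual work. Adding the identity over child nodes gives closure, and setting the virtual displacement equal to the velocity gives the Lyapunov identity. We then recover the stability theorem of Cheng et al. for monotone leaf metrics and positive definite root metric and damping. Its convergence statement is proved for trajectories that stay in a compact set. The printed statement omits this hypothesis and is false without it.

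**Note to Practitioners**—Nothing here changes the algorithm. The `pullback` step adds up the virtual work of the subtasks, which explains why their energies and dissipation also add up. A designer who uses the stability conditions of Cheng et al. can ensure convergence from every initial state by also giving the total potential compact sublevel sets.

**Index Terms**—Riemannian Motion Policies, Acceleration Control, Virtual Work, Lyapunov Stability

## I. Introduction

In this work, we give a short, self-contained proof of the main theorem on RMPflow, the closure theorem [1, Theorem 1], and of the stability results that follow from it. RMPflow passes policies from the leaves of a tree of task spaces to its root. The theorem identifies the outcome: if the children of a node are structured GDSs, so is the node, and its metric, damping, and potential are the sums of those pulled back from the children.

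The original proof, due to Cheng et al., is in the technical report [2, Appendix B]. It tracks the curvature terms of the metrics through the task maps. The complication is that a metric may depend on velocity. In that case a GDS is generally not the Euler–Lagrange equation of its kinetic energy, so the usual covariance argument does not apply.

Later work offers shortcuts for parts of the result. Li et al. [3] obtain stability from an induction lemma on Lyapunov functions, without closure. The authors of [4] flatten the tree into one sum over its leaves. Ratliff et al. [5] use the fact that Euler–Lagrange equations commute with pullback, which covers velocity-free metrics. To our knowledge, the shortest complete argument that can be assembled from these sources still needs three separate calculations: one for closure, one for the velocity-free case, and one for the energy.

We replace them with a single calculation. Its starting point is classical: d'Alembert's principle and Lagrange's central equation, which writes the virtual work of inertial forces through derivatives of scalars (see, e.g., [7]). We observe that the central equation holds for structured GDSs with one correction term. This term adds over child nodes, vanishes for velocity-free GDSs, and vanishes when the virtual displacement is the actual velocity. These three properties give the three results.

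The closure theorem is proved in its full generality, including singular and asymmetric inertia matrices. Convergence is proved for trajectories that stay in a compact set, which is also what the appeal to LaSalle's principle in [1] requires. Appendix A shows that this restriction cannot simply be dropped. The statements about affine connections in [1, Theorems 3 and 4] are separate results, which we neither use nor reprove.

## II. RMPflow and Geometric Dynamical Systems

This section collects the definitions from [1]. No result of that paper is assumed.

### A. Notation

Each manifold is identified with an open subset of a Euclidean space through one chart. For a matrix function $G(x,\dot x)$, we write $\partial_xG[u]$ and $\partial_{\dot x}G[u]$ for its derivatives in the direction $u$ with respect to its first and second arguments. The relations $\succeq0$ and $\succ0$ include symmetry. A semicolon denotes vertical stacking.

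### B. RMP-algebra

A Riemannian motion policy (RMP) in natural form is a pair $[f,M]$, consisting of a vector and a square matrix that depend on the state $(x,\dot x)$. It stands for the equation $M\ddot x=f$.

Consider a node on $\mathcal M$ with coordinate $x$. Let its $K$ children lie on manifolds $\mathcal N_i$, with coordinates $y_i=y_i(x)$, Jacobians $J_i=\partial_xy_i$, and RMPs $[f_i,M_i]$. The operator `pullback` assigns to the parent

$$
f=\sum_{i=1}^K J_i^\top\big(f_i-M_i\dot J_i\dot x\big),\qquad M=\sum_{i=1}^K J_i^\top M_iJ_i, \tag{1}
$$

where child quantities are evaluated at $(y_i,\dot y_i)=(y_i(x),J_i\dot x)$. RMPflow applies (1) from the leaves of a finite tree up to its root, the configuration space $\mathcal C$ with coordinate $q$. There `resolve` outputs the acceleration $M^\dagger f$, where $\dagger$ is the Moore–Penrose inverse.

### C. Structured GDSs

The data of a GDS are a metric $G(x,\dot x)\succeq0$, a damping matrix $B(x,\dot x)\succeq0$, and a potential $\Phi(x)$ that is bounded below. The curvature terms of $G$ are the matrix $\Xi_G$ and the vector $\xi_G$ such that, for all $u$,

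$$
\Xi_G\,u=\tfrac12\,\partial_{\dot x}G[u]\,\dot x,\qquad
u^\top\xi_G=u^\top\partial_xG[\dot x]\,\dot x-\tfrac12\,\dot x^\top\partial_xG[u]\,\dot x. \tag{2}
$$

These are the column-wise definitions of [1], applied to a vector $u$.

A *structure* for $G$ is a pair $\mathcal S=(z,H)$, consisting of a map $z(x)$ with Jacobian $P$ and a metric $H(z,\dot z)$, such that

$$
G(x,\dot x)=P^\top H(z,P\dot x)\,P. \tag{3}
$$

The *structured GDS* $(\mathcal M,G,B,\Phi)_{\mathcal S}$ is the equation $M\ddot x=f$ with

$$
\begin{gathered}
M=G+\Xi_G,\qquad f=-\eta_{G;\mathcal S}-\nabla\Phi-B\dot x,\\
\eta_{G;\mathcal S}=P^\top\big(\xi_H+(H+\Xi_H)\dot P\dot x\big).
\end{gathered} \tag{4}
$$

We call $[f,M]$ its RMP. The *GDS* $(\mathcal M,G,B,\Phi)$ is the case of the trivial structure $z=x$, $H=G$, for which $\eta_{G;\mathcal S}=\xi_G$. One structure *preserves* another if it retains the factorization made by the other.

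## III. Theoretical Analysis of RMPflow

After deriving the virtual-work identity, we use it for three purposes.

1. **Closure:** Summing it over children shows that `pullback` maps structured GDSs to a structured GDS.
2. **Stability:** Evaluating it on a time shift gives the rate of change of the energy.
3. **Invariance:** Reading it in terms of differential forms gives an equation that needs no chart on the parent manifold. This is a by-product, and the first two parts do not depend on it.

*Setup.* As in [1], the data are sufficiently smooth. It is enough that task and structure maps are $C^2$, that metrics and potentials are $C^1$, and that these derivatives and the damping matrices are locally Lipschitz. The Lipschitz condition serves only to make trajectories unique. No rank condition is placed on any Jacobian.

### A. Virtual Work

A *variation* is any $C^2$ map $(s,t)\mapsto x(s,t)$. It need not satisfy an equation of motion. A dot denotes $\partial_t$ and a prime denotes $\partial_s$. The *virtual work* of an RMP $[f,M]$ on a variation is the scalar

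$$
W=x'^\top(M\ddot x-f).
$$

It has two elementary properties.

**(W1)** *Virtual work determines the RMP.* On the variation $x_0+tv+\frac12t^2a+su$, its value at $s=t=0$ is $u^\top\big(M(x_0,v)a-f(x_0,v)\big)$, and $x_0,v,a,u$ are arbitrary.

**(W2)** *The operator `pullback` adds virtual work.* A variation of the parent induces variations $y_i(x(s,t))$ of the children, with $y_i'=J_ix'$ and $\ddot y_i=J_i\ddot x+\dot J_i\dot x$. Thus (1) says that $W=\sum_iW_i$.

The following lemma contains the only calculation needed for closure.

**Lemma 1.** *On every variation, the virtual work of $(\mathcal M,G,B,\Phi)_{\mathcal S}$ is*

$$
W=\partial_t\big(x'^\top G\dot x\big)-\tfrac12\,\partial_s\big(\dot x^\top G\dot x\big)+\partial_s\Phi+x'^\top B\dot x+\Delta_{\mathcal S}, \tag{5}
$$

*where*

$$
\Delta_{\mathcal S}=\dot z^\top\Xi_H\,\dot z'-z'^\top\Xi_H\,\ddot z .
$$

*Proof.* Since $P$ does not depend on $\dot x$, (3) gives $\partial_{\dot x}G[u]=P^\top\partial_{\dot z}H[Pu]\,P$. Hence $\Xi_G=P^\top\Xi_HP$ by (2). Using $z'=Px'$ and $\ddot z=P\ddot x+\dot P\dot x$ in (4), we get

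$$
W=z'^\top\big((H+\Xi_H)\ddot z+\xi_H\big)+\partial_s\Phi+x'^\top B\dot x. \tag{6}
$$

By (3), $x'^\top G\dot x=z'^\top H\dot z$ and $\dot x^\top G\dot x=\dot z^\top H\dot z$. The product rule, the symmetry of $H$, and (2) therefore give

$$
\begin{aligned}
\partial_t\big(x'^\top G\dot x\big)&=\dot z'^\top H\dot z+z'^\top(H+2\Xi_H)\ddot z+z'^\top\partial_zH[\dot z]\,\dot z,\\
\tfrac12\,\partial_s\big(\dot x^\top G\dot x\big)&=\dot z'^\top H\dot z+\dot z^\top\Xi_H\dot z'+\tfrac12\,\dot z^\top\partial_zH[z']\,\dot z .
\end{aligned}
$$

Subtract the second line from the first. The first terms cancel, and the last terms combine to $z'^\top\xi_H$. Adding $\Delta_{\mathcal S}$ leaves the first term of (6). ∎

No Jacobian appears in (5), and the structure enters only through $\Delta_{\mathcal S}$.

### B. Closure

We can now prove the main theorem, [1, Theorem 1].

**Theorem 1.** *Suppose child $i$ carries the RMP of $(\mathcal N_i,G_i,B_i,\Phi_i)_{\mathcal S_i}$, where $\mathcal S_i=(z_i,H_i)$. Define*

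$$
G=\sum_iJ_i^\top G_iJ_i,\qquad B=\sum_iJ_i^\top B_iJ_i,\qquad \Phi=\sum_i\Phi_i\circ y_i,
$$

*and let $\mathcal S=(z,H)$ with $z=(z_1\circ y_1;\dots;z_K\circ y_K)$ and $H=\operatorname{diag}(H_1,\dots,H_K)$.*

*Then $\mathcal S$ is a structure for $G$ that preserves each $\mathcal S_i$, and `pullback` returns the RMP of $(\mathcal M,G,B,\Phi)_{\mathcal S}$. In particular,*

$$
M=\sum_iJ_i^\top(G_i+\Xi_{G_i})J_i=G+\Xi_G, \tag{7}
$$

*and `resolve` returns $(G+\Xi_G)^\dagger(-\eta_{G;\mathcal S}-\nabla\Phi-B\dot x)$. When $M$ is nonsingular, the parent therefore follows this structured GDS.*

*If all children are GDSs with velocity-free metrics, `pullback` returns the RMP of the GDS $(\mathcal M,G,B,\Phi)$.*

*Proof.* Let $P_i=\partial_{y_i}z_i$. The Jacobian of $z$ is $P=(P_1J_1;\dots;P_KJ_K)$, so $P^\top HP=\sum_iJ_i^\top(P_i^\top H_iP_i)J_i=G$. Thus $\mathcal S$ is a structure for $G$ that retains each child's factorization.

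Each block $H_i$ depends only on $(z_i,\dot z_i)$. So (2) gives $\Xi_H=\operatorname{diag}(\Xi_{H_1},\dots,\Xi_{H_K})$, and hence $\Delta_{\mathcal S}=\sum_i\Delta_{\mathcal S_i}$. The other scalars in (5), namely

$$
x'^\top G\dot x,\qquad \dot x^\top G\dot x,\qquad \Phi,\qquad x'^\top B\dot x,
$$

are by definition the sums of the corresponding scalars of the children. By Lemma 1, the virtual work of $(\mathcal M,G,B,\Phi)_{\mathcal S}$ is therefore $\sum_iW_i$. By (W2) and (W1), its RMP is the one returned by `pullback`.

In the last case, both $H=\operatorname{diag}(G_1,\dots,G_K)$ and $G$ are velocity-free, so $\Xi_H=0$ and $\Xi_G=0$. Then $\Delta$ vanishes both for $\mathcal S$ and for the trivial structure of $G$. By (5) and (W1), the two structures give the same RMP. ∎

The theorem is an equality of natural forms, so it can be iterated through nodes with singular inertia. Induction from the leaves gives [1, Corollary 1].

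**Corollary 1.** *If every leaf carries the RMP of a structured GDS, then the root carries the RMP of the structured GDS $(\mathcal C,G,B,\Phi)_{\mathcal S}$ obtained by repeating the construction in Theorem 1. If the root inertia is nonsingular, the policy generated by RMPflow follows this system.*

### C. Stability

The energy of a structured GDS $(\mathcal C,G,B,\Phi)_{\mathcal S}$ is

$$
V(q,\dot q)=\tfrac12\,\dot q^\top G(q,\dot q)\,\dot q+\Phi(q).
$$

Its rate of change [1, Proposition 1] is a special case of Lemma 1.

**Proposition 1.** *Along every $C^2$ solution of a structured GDS, $\dot V=-\dot q^\top B\dot q$.*

*Proof.* Use the variation $q(s+t)$. Primes and dots coincide, so $\Delta_{\mathcal S}=0$ and (5) reads $W=\dot V+\dot q^\top B\dot q$. On a solution, $W=0$. ∎

The passage to convergence [1, Corollary 2] is standard. We call a maximal forward trajectory *precompact* if its state stays in a compact subset of the state space.

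**Corollary 2.** *Suppose a structured GDS has nonsingular $M$ and $B\succ0$ at every state. Then*

$$
\mathcal C_\infty=\{(q,\dot q):\nabla\Phi(q)=0,\ \dot q=0\}
$$

*is forward invariant, and every precompact trajectory exists for all $t\ge0$ and converges to $\mathcal C_\infty$.*

*Proof.* By (2) and (4), $f(q,0)=-\nabla\Phi(q)$. So $\mathcal C_\infty$ is the set of equilibria, and it is forward invariant.

We use Barbalat's lemma [8, Lemma 8.2]: if $g\in C^1[0,\infty)$ has a finite limit and $\dot g$ is uniformly continuous, then $\dot g\to0$. The vector field is bounded on compact sets, so a precompact trajectory exists for all $t\ge0$ and is Lipschitz in $t$. Every continuous function of its state is then uniformly continuous in $t$.

The energy is nonincreasing and bounded, so taking $g=V$ gives $\dot q^\top B\dot q\to0$. Since $B$ is uniformly positive definite on the compact set, $\dot q\to0$. Taking $g$ to be each component of $\dot q$ now gives $M^{-1}f\to0$. Every limit point is thus an equilibrium, and by compactness the distance to $\mathcal C_\infty$ tends to zero. ∎

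It remains to guarantee that $M$ is nonsingular. Parts (a) and (b) below are [1, Theorem 2], with precompactness made explicit. Part (c) obtains precompactness from a proper potential, an assumption of the kind made in [3] and [6].

**Theorem 2.** *Let every leaf be a GDS whose metric has the form*

$$
R(x)+L(x)^\top\operatorname{diag}\big(d_j(x,v_j)\big)L(x),\qquad v=L(x)\dot x,
$$

*where $R$, $L$, and the $d_j$ are differentiable, $R\succeq0$, $d_j\ge0$, and $v_j\,\partial_{v_j}d_j\ge0$. Then the following hold at the root.*

*(a) $\Xi_G\succeq0$.*

*(b) If $G,B\succ0$ at every state, then $M\succ0$, and every precompact trajectory of RMPflow converges to the forward invariant set $\mathcal C_\infty$.*

*(c) If, in addition to the hypotheses of (b), $\Phi$ has compact sublevel sets, then every trajectory is precompact.*

*Proof.* (a) At a leaf, (2) gives

$$
\Xi\,u=\tfrac12L^\top\operatorname{diag}\big((Lu)_j\,\partial_{v_j}d_j\big)\,v=\tfrac12L^\top\operatorname{diag}\big(v_j\,\partial_{v_j}d_j\big)L\,u,
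$$

so $\Xi\succeq0$. By (7), $\Xi_G=\sum_iJ_i^\top\Xi_{G_i}J_i$ at each parent, so this property passes up to the root.

(b) We have $M=G+\Xi_G\succeq G\succ0$, so Corollaries 1 and 2 apply.

(c) The sign condition implies $d_j(x,v_j)\ge d_j(x,0)$. Each leaf metric is thus smallest at zero velocity, and summing gives $G(q,\dot q)\succeq G(q,0)$ at the root. Let $V_0$ be the initial energy. By Proposition 1, $q$ stays in the compact set $Q=\{\Phi\le V_0\}$, on which $G(q,0)\succeq cI$ for some $c>0$. Hence $\frac c2\|\dot q\|^2\le V_0-\min_Q\Phi$, and the state stays in a compact set. ∎

### D. Invariance

Lemma 1 also has a geometric reading. In this subsection the data are $C^\infty$. On the state space $T\mathcal M$, define the differential forms

$$
\theta=\sum_j(G\dot x)_j\,dx_j,\qquad \beta=\sum_j(B\dot x)_j\,dx_j,\qquad
\Omega=d\theta+\sum_{j,k}(\Xi_H)_{jk}\,dz_j\wedge d\dot z_k .
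$$

**Proposition 2.** *A $C^2$ curve $x(t)$ solves $(\mathcal M,G,B,\Phi)_{\mathcal S}$ if and only if its state $\gamma=(x,\dot x)$ satisfies*

$$
\Omega(\dot\gamma,\cdot)+dV+\beta=0. \tag{8}
$$

*Proof.* On a smooth variation, $d\theta(\dot\gamma,\gamma')=\partial_t(x'^\top G\dot x)-\partial_s(\dot x^\top G\dot x)$. The second part of $\Omega$ takes the value $\Delta_{\mathcal S}$ on $(\dot\gamma,\gamma')$. By (5), the left side of (8) applied to $\gamma'$ is therefore $W$.

Now take the variation $x_0+tv+\frac12t^2a+su+stw$, where $x_0,v,a$ are the position, velocity, and acceleration of the curve at a given time. At the origin, $\gamma'=(u,w)$ is arbitrary and $W=u^\top(Ma-f)$. So (8) holds at that time exactly when $Ma=f$. ∎

When $G$ and $B$ are regarded as state-dependent bilinear forms, $\theta$, $\beta$, and $V$ need no chart on $\mathcal M$. The quantities $z_j$, $\dot z_k$, and $(\Xi_H)_{jk}$ are scalar functions on $T\mathcal M$. Hence, for fixed leaf coordinates, the root equation of RMPflow does not depend on how the robot is parameterized.

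We make no such claim for a change of the leaf coordinates. Bylard et al. [6] show that GDSs with velocity-dependent metrics can depend on the chart in which they are defined.

## IV. Earlier Proofs in View of Virtual Work

### A. Relationship to the Original Proof

The proof in [2, Appendix B] derives transformation laws for $\Xi$ and for $\xi$, verifies a recursion for $\eta$ by expanding derivatives of stacked Jacobians, and differentiates the energy separately. (This summary is from memory, and none of our proofs relies on it.) We keep two of its ingredients: the block-diagonal structure, and the rule $\Xi_G=P^\top\Xi_HP$, which is derived in the first line of the proof of Lemma 1. The other three calculations are no longer needed.

### B. Relationship to Later Shortcuts

The closest argument for stability is that of Li et al. [3, Lemma III.1]. Their central step is (W2) in the single direction $x'=\dot x$. That direction suffices for an energy balance, and it lets them treat leaves that are not GDSs. It cannot identify the root dynamics, because adding $A\dot x$ to $f$, with $A$ skew-symmetric, leaves the power unchanged. Allowing all directions gives closure from the same calculation that gives the energy.

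The flattened formula in [4] expresses the root RMP as one sum over the leaves. It holds for general leaf RMPs and does not relate that sum to the curvature terms of the root metric.

Covariance of the Euler–Lagrange equations, as used in [5, Section 6], gives the last sentence of Theorem 1 but not the general case. For example, the scalar metric $G=1+\dot x^2$ has GDS inertia $1+2\dot x^2$, whereas the Lagrangian $\frac12G\dot x^2$ has inertia $1+6\dot x^2$.

The table shows what replaces each of the three separate calculations.

| Statement | Earlier argument | From identity (5) |
|---|---|---|
| Closure of structured GDSs | Recursion for $\eta$ [2] | Every term adds over children |
| Closure of velocity-free GDSs | Law for $\xi$ [2], or Euler–Lagrange covariance [5] | $\Delta=0$ because $\Xi=0$ |
| $\dot V=-\dot q^\top B\dot q$ | Differentiation of $V$ [2], or induction lemma [3] | $\Delta=0$ because $\partial_s=\partial_t$ |

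## V. Conclusion

We proved the closure theorem of RMPflow by extending Lagrange's central equation to structured GDSs. Two applications of the product rule give the identity (5). Closure, its velocity-free case, and the energy balance are then read off from it. Under the stability conditions of [1], precompact trajectories converge to the set of equilibria, and all trajectories do so when the total potential has compact sublevel sets.

## Appendix A: Trajectories That Are Not Precompact

The convergence statements in [1, Corollary 2 and Theorem 2] mention no compactness hypothesis. Read as claims about all trajectories, they are false.

Take one leaf equal to $\mathcal C=\mathbb R$, with $G=B=1$ and $\Phi(q)=1/(1+q^2)$. All the printed hypotheses hold, with $R=1$, $L=0$, and $d_1=0$, and we have $\mathcal C_\infty=\{(0,0)\}$. The dynamics are

$$
\ddot q+\dot q=\frac{2q}{(1+q^2)^2}.
$$

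The right side is bounded, so solutions exist for all time. Start from $q(0)=\dot q(0)=1$. As long as $q>0$, the quantity $e^t\dot q$ increases, so $\dot q>0$. Hence $q(t)\ge1$ for all $t\ge0$, and the trajectory does not approach $\mathcal C_\infty$.
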